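\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EF}{\mathrm{E_{log}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{On the optimal measure for polynomial point processes on the unit interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure $\sigma$ on $[-1,1]$ with infinite support defines, through its orthogonal polynomials, a determinantal point process with $n$ points. Beltr\'an, Delgado, Fern\'andez and S\'anchez-Lara found that for Gegenbauer measures its expected logarithmic energy lies $(1-\gamma)n+o(n)$ above the minimum, and they asked for the best measure. We solve this problem to order $n$, for measures that do not depend on $n$. Among the measures whose density is positive on a set of arcsine measure exactly $\theta$, the least upper limit of the excess per point is $\theta(1-\gamma)+(1-\theta)c_*$, and it is attained. The constant $c_*$ is given by a variational problem. We do not evaluate it, but we prove that $0.08<c_*<0.195$. Thus asymptotically optimal measures exist, all of them are singular, and their excess is less than half that of the Gegenbauer measures.
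\end{abstract}

\section{Introduction}

For $x_1,\ldots,x_n\in[-1,1]$ let
\[
\EF(x_1,\ldots,x_n)=-\sum_{i\neq j}\log|x_i-x_j|
\]
be their logarithmic energy, and let $\epsilon_n$ be its minimum, which is reached at the Fekete points. By \cite[Th. 1]{BDFS} (see \cite{Br} for a full expansion),
\begin{equation}\label{eq:min}
\epsilon_n=n^2\log2-n\log n-2n\log2+O(\log n).
\end{equation}

Throughout, $\sigma$ is a finite positive Borel measure on $[-1,1]$ with infinite support. The projection kernel $K_n$ onto the polynomials of degree less than $n$ in $L^2(\sigma)$ defines a determinantal point process (DPP) with $n$ points, see \cite{HKPV}. Its law is proportional to $e^{-\EF}d\sigma^{\otimes n}$. We write $\mathrm E(\sigma,n)$ for its expected energy, which is always finite, and
\[
c_n(\sigma)=\frac{\mathrm E(\sigma,n)-\epsilon_n}{n}\geq0
\]
for the excess per point.

DPPs are a standard source of upper bounds for minimal energies, and the interval was proposed in \cite{BDFS} as a place to test how good such bounds can be. That paper shows that
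\[
c_n(\sigma)\longrightarrow1-\gamma=0.4227\ldots
\]
for every Gegenbauer measure, where $\gamma$ is Euler's constant. It asks which $\sigma$ is best, and conjectures that for each $n$ the answer is a Gegenbauer measure. If $\sigma$ may depend on $n$ the problem degenerates: measures concentrated near the $n$ Fekete points bring $\mathrm E(\sigma,n)$ arbitrarily close to $\epsilon_n$. The substance of the problem is to choose one measure, hence one family of orthogonal polynomials, for all $n$. This leads to three questions.
\begin{enumerate}
\item[I)] Can a fixed measure improve on $1-\gamma$ for all large $n$?
\item[II)] Is there a best measure, and what is its constant?
\item[III)] Which feature of the Gegenbauer measures forces the constant $1-\gamma$?
\end{enumerate}

The answers involve a new constant. Let $\mathcal P$ be the class of point processes $\Pi$ on $\R\times(0,\infty)$ whose intensity is Lebesgue measure and whose law is invariant under the maps
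\begin{equation}\label{eq:group}
(x,t)\mapsto(ax+b,t/a),\qquad a>0,\ b\in\R.
\end{equation}
One should read $(x,t)$ as a point that appears at position $x$ at time $t$ and never moves. With $N_u=\Pi((0,u]\times(0,1])$, and $\{u\}$ the fractional part of $u$, put
\begin{equation}\label{eq:cstar}
c_*=\inf_{\Pi\in\mathcal P}\int_0^\infty\frac{\Var N_u-\{u\}(1-\{u\})}{u^2}\,du.
\end{equation}
Finally, let $\sigma'$ be the density of the absolutely continuous part of $\sigma$, and let
\[
\theta(\sigma)=\int_{\{\sigma'>0\}}\frac{dx}{\pi\sqrt{1-x^2}}\in[0,1].
\]
Our main result needs no regularity of $\sigma$.

\begin{thm}\label{th:main}
Every $\sigma$ satisfies $\liminf_n c_n(\sigma)\geq\theta(\sigma)(1-\gamma)$ and
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}c_n(\sigma)\geq\theta(\sigma)(1-\gamma)+(1-\theta(\sigma))\,c_*.
\end{equation}
For every $\theta\in[0,1]$ there is a measure with $\theta(\sigma)=\theta$ for which \eqref{eq:main} is an equality. If $\theta<1$, it can be taken to be the arcsine measure restricted to $[\cos\pi\theta,1]$ plus $\sum_{k\geq1}e^{-k^{1/5}}\delta_{x_k}$, for suitable points $x_k$.
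\end{thm}

Our second result describes $c_*$ through finite configurations and locates it.

\begin{thm}\label{th:constant}
The infimum in \eqref{eq:cstar} is attained, and
\begin{equation}\label{eq:finite}
c_*=\lim_{N\to\infty}\frac1{\log N}\ \min_{|\zeta_1|=\cdots=|\zeta_N|=1}\ \sum_{n=1}^N\frac1{n^2}\Big(n\log n-\sum_{\substack{i,j\leq n\\ i\neq j}}\log|\zeta_i-\zeta_j|\Big).
\end{equation}
Moreover, $0.08<c_*<0.195$. In particular $c_*<(1-\gamma)/2$.
\end{thm}

Together they answer the three questions.

\begin{cor}\label{cor:answers}
\begin{enumerate}
\item The minimum of $\limsup_n c_n(\sigma)$ over all $\sigma$ is $c_*$. It is attained by a discrete measure, and every measure that attains it is singular.
\item If $\sigma'>0$ almost everywhere, then $\liminf_n c_n(\sigma)\geq1-\gamma$. Within this class the Gegenbauer measures are optimal up to $o(n)$.
\item The minimum of $\limsup_n(\EF(x_1,\ldots,x_n)-\epsilon_n)/n$ over all infinite sequences in $[-1,1]$ is also $c_*$.
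\end{enumerate}
\end{cor}

The closest earlier optimality result is due to Borodin and Serfaty \cite{BS}. They computed the renormalized energy $1-\gamma$ of the sine process, and proved that it is minimal among DPPs with a translation invariant Hermitian kernel. For sequences, the energy is known precisely in the greedy (Leja) case on the circle, where the upper limit of the excess per point is $\log(4/3)=0.2876\ldots$, see \cite{LW,LM}.

The lower bound rests on two known theorems. Where $\sigma'>0$, the universality theorem of Eichinger, Luki\'c and Simanek \cite{ELS} forces the sine process. Elsewhere we only use that the DPPs of a fixed measure can be coupled so as to increase with $n$, which is due to Lyons and Goldman \cite{Ly,Go}. The passage to an invariant limit follows the method of Sandier and Serfaty \cite{SS}, with dilations added to the translations. The link between energy and number variance is studied in \cite{Le}, and the positivity of the integrand in \eqref{eq:cstar} is Yamada's inequality \cite{Ya}. Most of our work goes into showing that there is no further obstruction, for all large $n$ at once. The numerical bounds use Faure's permuted van der Corput sequences \cite{Fa} and a count of arcs in the spirit of de Bruijn and Erd\H os \cite{BE}.

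We leave open the exact value of $c_*$. Our optimal points $x_k$ come from a random construction and are not explicit.

\section{First integral formulas}

We use the variable $s\in[0,1]$ given by $x=\cos\pi s$, in which the arcsine measure is $ds$. A configuration $S$ of $n$ points has excess
\[
X(S)=\sum_{i\neq j}G(s_i,s_j)-\epsilon_n\geq0,\qquad G(s,s')=-\log|\cos\pi s-\cos\pi s'|.
\]
We write $S(J)$ for the number of points of $S$ in $J$, with multiplicity, and $\sinc v=\sin(\pi v)/(\pi v)$. The letter $C$ stands for constants that may change from line to line. For an integer $N$ and $u\geq0$ let
\[
\phi(N,u)=(N-\lfloor u\rfloor)(N-\lfloor u\rfloor-1).
\]
Then $0\leq\phi(N,u)\leq2(N-u)^2+2$, and $\phi(N,u)\geq(|N-u|-1)^2$ when $|N-u|\geq1$. Also $\phi(q-N,q-u)=\phi(N,u)$ for integer $q$ and noninteger $u<q$. If $N$ is random with mean $u$, then $\E\phi(N,u)=\Var N-\{u\}(1-\{u\})$.

For a configuration $Z$ of $q$ points in $\T=\R/\mathbb Z$ put
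\[
\Phi_Z(\ell)=\int_\T\phi\big(Z(a,a+\ell],q\ell\big)\,da.
\]

\begin{lem}\label{lem:formula}
Let $f$ be even and $1$--periodic. Assume that on $(0,1)$ it is convex, $C^1$ and piecewise $C^2$, and that $f(0)=f(0+)\leq\infty$. Then
\[
\sum_{i\neq j}f(z_i-z_j)=q\sum_{j=1}^{q-1}f(j/q)+\int_0^{1/2}\Phi_Z(\ell)f''(\ell)\,d\ell.
\]
\end{lem}
\begin{proof}
For $0\leq d\leq1/2$ we have $f(d)=f(1/2)+\int_0^{1/2}(\ell-d)_+f''(\ell)\,d\ell$. If $d_{ij}$ are the distances in $\T$ and $N=Z(a,a+\ell]$, then $\sum_{i\neq j}(\ell-d_{ij})_+=\int_\T N(N-1)\,da$. This differs from $\Phi_Z(\ell)$ by a quantity independent of $Z$, because $N(N-1)-\phi(N,q\ell)$ is affine in $N$ and $\int_\T N\,da=q\ell$. Finally, $\Phi_Z=0$ for equally spaced points.
\end{proof}

We apply this to two kernels, given for $0<d<1$ by
\[
g(d)=-\log(2\sin\pi d),\qquad h(d)=-(1-d)\log d-d\log(1-d).
\]
The second is the mean of $-\log|u-u'|$ when two points at distance $d$ in $\T$ are rotated at random and then read in $[0,1)$. We have $g''(\ell)=\sum_{j\in\mathbb Z}(\ell+j)^{-2}$ and $h''(\ell)=\ell^{-2}+\ell^{-1}+(1-\ell)^{-2}+(1-\ell)^{-1}$, so
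\begin{equation}\label{eq:gh}
\ell^{-2}\leq g''(\ell)\leq h''(\ell)\leq\ell^{-2}+4\ell^{-1},\qquad0<\ell\leq1/2.
\end{equation}
Define $X^\circ$ and $F$ by the first equalities below. The second equalities follow from Lemmas \ref{lem:formula} and \ref{lem:cue}.
\begin{align}
X^\circ(Z)&=\sum_{i\neq j}g(z_i-z_j)+q\log q=\int_0^{1/2}\Phi_Z\,g'',\label{eq:Xcirc}\\
F(Z)&=\sum_{i\neq j}h(z_i-z_j)-\frac32q^2+q\log(2\pi q)=\int_0^{1/2}\Phi_Z\,h''+O(\log2q).\label{eq:F}
\end{align}

For a configuration $S$ of $n$ points in $[0,1]$ we introduce a local energy and the discrepancy:
\[
e_S(s)=\int_{1/n<u<n(1-s)}\phi\big(S(s,s+u/n],u\big)\frac{du}{u^2},\qquad D(S)=\sup_s|S[0,s]-ns|.
\]
An arc and its complement give the same value of $\phi$, and $g''\geq\ell^{-2}$ on $(0,1)$. So if $n$ points of $\T$ are read in $[0,1)$, then \eqref{eq:Xcirc} gives
\begin{equation}\label{eq:circlocal}
n\int_0^1e_Z(s)\,ds\leq X^\circ(Z).
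\end{equation}
Almost the same holds on the interval.

\begin{lem}\label{lem:local}
Uniformly over configurations $S$ of $n$ points in $[0,1]$,
\[
n\int_0^1e_S(s)\,ds\leq(1+o(1))X(S)+o(n),\qquad D(S)\leq Cn^{-1/4}(X(S)+n).
\]
\end{lem}
\begin{proof}
Let $Z\subset\T$ consist of the $2n$ points $\pm s_i/2$. Let $\eta=1/(2n^2)$, and obtain $f\leq g$ by replacing $g$ on $[0,\eta]$ and $[1-\eta,1]$ by its tangent lines at $\eta$ and $1-\eta$. Put $\Omega=\int_\eta^{1/2}\Phi_Zg''$ and $D=D(S)$. Since $G(s,s')=\log2+g(\frac{s-s'}2)+g(\frac{s+s'}2)$, Lemma \ref{lem:formula} and \eqref{eq:min} give
\begin{equation}\label{eq:Omega}
X(S)\geq\frac\Omega2-\sum_if(s_i)-C\log n\geq\frac\Omega2-C(D+1)\log n.
\end{equation}
The last step holds because $\int_0^1f\leq0$ and $f$ has total variation $O(\log n)$. Keeping in $\Omega$ only the arcs inside $(0,1/2)$ and their reflections, we get $\Omega\geq2n\int e_S$.

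Suppose that $D\geq4$. Some arc $[-s/2,s/2]$, or its complement, is an arc $J$ with $Z(J)\geq2n|J|+D$. Move both endpoints of $J$ outwards by amounts in $[D/(16n),D/(8n)]$. The new arcs still have a surplus of at least $D/2$, and they and their complements have length at least $\eta$. Hence $\Omega\geq(D/4)^2(D/(16n))^2$. In all cases, therefore,
\[
D\leq C(1+n^{1/2}\Omega^{1/4})\leq Cn^{-1/4}(\Omega+n).
\]
Inserting this in \eqref{eq:Omega} gives $\Omega/2\leq(1+o(1))X(S)+o(n)$, and both claims follow.
\end{proof}

\section{Proof of Theorem \ref{th:main}: the lower bounds}

Let $S_n$ be the DPP of $\sigma$ with $n$ points, in the variable $s$. Let $A=\{s:\sigma'(\cos\pi s)>0\}$, so that $|A|=\theta(\sigma)$.

\subsection{The set where the density is positive}

We use \cite[Th. 1.2 and the remark after it]{ELS}. It states that if $\xi$ is a Lebesgue point of $\sigma$ with $0<\sigma'(\xi)<\infty$, and $\tau_n=\sigma'(\xi)K_n(\xi,\xi)$, then
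\[
\frac{K_n(\xi+a/\tau_n,\xi+b/\tau_n)}{K_n(\xi,\xi)}\longrightarrow\sinc(a-b)
\]
locally uniformly in $a,b$. Here $\tau_n\to\infty$, since $\xi$ is not an atom. At a Lebesgue point the image of $K_n(\xi,\xi)\sigma$ under $x\mapsto\tau_n(x-\xi)$ tends to Lebesgue measure, in total variation on bounded sets. Consequently, for almost every $s\in A$, and with $\xi=\cos\pi s$ and $\rho_n(s)=\pi\tau_n\sin\pi s$, the process $\rho_n(s)(S_n-s)$ tends in law to the sine process of intensity $1$. The expected number of points in each bounded interval converges too. Nothing is said so far about the size of $\rho_n(s)$; the energy will control it.

\begin{lem}\label{lem:sine}
We have $\liminf_n\int_A\E e_{S_n}\geq(1-\gamma)|A|$. If $c_n(\sigma)$ is bounded, then $\rho_n/n\to1$ in measure on $A$.
\end{lem}
\begin{proof}
Fix $s$ as above, and a subsequence along which $\rho_n(s)/n\to\rho\in[0,\infty]$. If $\rho=1$, Fatou's lemma and Lemma \ref{lem:sineconst} give $\liminf\E e_{S_n}(s)\geq1-\gamma$.

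If $\rho\neq1$, the mean of $N=S_n(s,s+u/n]$ tends to $\rho u$. By Jensen's inequality, $\E\phi(N,u)\geq(\E N-\lfloor u\rfloor)(\E N-\lfloor u\rfloor-1)$. For large $u$ the limit of this bound is at least a positive multiple of $u^2$, so $\E e_{S_n}(s)\to\infty$. One more use of Fatou's lemma, now in $s$, proves the first claim.

The same dichotomy shows that for all $\varepsilon,M>0$, almost every $s\in A$ satisfies both $|\rho_n(s)/n-1|>\varepsilon$ and $\E e_{S_n}(s)\leq M$ for only finitely many $n$. If $c_n(\sigma)$ is bounded, then by Lemma \ref{lem:local} the set where $\E e_{S_n}>M$ has measure at most $C/M$. This proves the second claim.
\end{proof}

\subsection{The rest of the interval}

\begin{lem}\label{lem:blowup}
Let $B\subseteq[0,1]$ be a Borel set with $|B|>0$. Let $s_1,s_2,\ldots$ be a random sequence in $[0,1]$, which may depend on $N$, and write $S_n=\{s_1,\ldots,s_n\}$. Then
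\[
\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\int_B\E e_{S_n}(s)\,ds\geq c_*|B|.
\]
Moreover, the infimum in \eqref{eq:cstar} is attained if it is finite.
\end{lem}
\begin{proof}
Assume that the lower limit is finite, and pass to a subsequence realizing it. Independently of the sequence and of each other, pick $s$ uniformly in $B$ and $\tau\in[1,N+1)$ with density proportional to $1/\tau$. Put $n=\lfloor\tau\rfloor$ and
\[
\Pi_N=\sum_{m\geq1}\delta_{(n(s_m-s),\,m/n)}.
\]
Averaging first over $s$ gives
\[
\E\,\Pi_N([a,b]\times[t,t'])\leq\frac{b-a}{|B|}\big(t'-t+\E(1/n)\big).
\]
So a further subsequence converges in law, on $\R\times[0,\infty)$, to a point process $\Pi$ whose intensity has a bounded density. In particular the counts in rectangles converge in law.

The limit does not change if we scale by $\tau$ instead of $n$. Replacing $s$ by $s+b/\tau$, or $\tau$ by $a\tau$, changes the law of $(s,\tau)$ by $o(1)$ in total variation; in the first case we use the continuity of translations in $L^1$. Hence $\Pi$ is invariant under \eqref{eq:group}, and its intensity is $\rho\,dx\,dt$ for a constant $\rho$.

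Each value of $n$ has probability at most $1/(n\log N)$. By Fatou's lemma, the lower limit in the statement is at least
\[
|B|\int_0^\infty\E\phi(N_u,u)\frac{du}{u^2}.
\]
As in Lemma \ref{lem:sine}, this integral is finite only if $\rho=1$. So $\Pi\in\mathcal P$, and the integral is at least $c_*$.

A minimizing sequence in $\mathcal P$ is also tight, and its limits are invariant and have intensity at most $1$. By the last two steps of the argument, any such limit is a minimizer.
\end{proof}

If two orthogonal projections satisfy $K\leq K'$, the DPP of $K$ is stochastically dominated by that of $K'$, see \cite{Go} and \cite[Sec. 3.7]{Ly}. By Strassen's theorem, $S_n$ and $S_{n+1}$ can thus be coupled so that $S_n\subset S_{n+1}$. Composing these couplings, we may assume that $S_n=\{s_1,\ldots,s_n\}$ for a single random sequence.

Lemmas \ref{lem:local} and \ref{lem:sine} give $\liminf c_n(\sigma)\geq(1-\gamma)|A|$. Adding Lemma \ref{lem:blowup} for the complement of $A$, we get
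\[
\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{c_n(\sigma)}n\geq(1-\gamma)|A|+c_*(1-|A|),
\]
which implies \eqref{eq:main}. Taking instead $B=[0,1]$ and a Gegenbauer measure shows that $c_*\leq1-\gamma$. So \eqref{eq:cstar} has a minimizer.

\section{Proof of Theorem \ref{th:main}: the optimal measures}

For $\theta=1$ any Gegenbauer measure gives equality, by \cite[Th. 2]{BDFS}. From now on $\theta\in[0,1)$ is fixed, and constants may depend on it.

A single realization of a minimizer $\Pi$ may be good at some times and bad at others. We will therefore place many independent finite pieces of $\Pi$ side by side, and renew them at staggered times.

\subsection{Finite sequences on the circle}

\begin{lem}\label{lem:model}
For each $J\geq1$ there are a random sequence $z_1,\ldots,z_{2^J}$ in $\T$ with rotation invariant law, and numbers $\eta_{J,l}\geq0$ with $\sum_{l=0}^J\eta_{J,l}=o(J)$, with the following property. If $q\leq2^J$ and $2^l\leq q<2^{l+1}$, then
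\[
\E F(z_1,\ldots,z_q)\leq q(c_*+\eta_{J,l}),\qquad\text{and always}\qquad F(z_1,\ldots,z_q)\leq C8^J.
\]
\end{lem}
\begin{proof}
Let $\Pi$ be a minimizer. Put $\Phi(u)=\E\phi(N_u,u)$, $V(u)=\Var N_u\leq\Phi(u)+1/4$ and $V^*(u)=\sup_{v\leq u}V(v)$. By stationarity, $V(v)\leq2V(w)+2V(w+v)$. Averaging over $w\in[u,2u]$ gives $V^*(u)\leq\frac4u\int_u^{3u}V$, and so
\begin{equation}\label{eq:Vstar}
\int_1^\infty V^*(u)\frac{du}{u^2}<\infty,\qquad\sum_{l\geq0}2^{-l}V^*(2^l)<\infty.
\end{equation}
By invariance, the count in any rectangle $(a,a+\ell]\times(0,t]$ has the law of $N_{\ell t}$.

List the points of $\Pi$ above $(0,1]$ as $(y_j,t_j)$, with $t_1\leq t_2\leq\cdots$. By Chebyshev's inequality, \eqref{eq:Vstar} and the Borel--Cantelli lemma, almost surely at least $2^{l-1}$ of them have $t_j\leq2^l$, for all large $l$. So the event $\mathcal A_K=\{t_j\leq Kj\text{ for all }j\}$ has probability tending to $1$ as $K\to\infty$. Fix a large $K$.

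Consider in $\T$ the configurations $Z=\{y_1,\ldots,y_q\}$ and $Z'=\{y_j:t_j\leq q\}$. One contains the other, and they differ by $\Delta$ points, where $\E\Delta^2=V(q)$. Take an independent uniformly placed arc of length $u/q\leq1/2$, and let $M$ be the number of these $\Delta$ points that it contains. Then
\[
\E M^2\leq\E(M\Delta)=uV(q)/q.
\]
We estimate $\Psi_q(u)=\E[1_{\mathcal A_K}\Phi_Z(u/q)]$ in two ways. First, the arc consists of at most two intervals of $(0,1]$, so
\begin{equation}\label{eq:long}
\Psi_q(u)\leq C\big(1+V^*(u)+uV(q)/q\big).
\end{equation}

Second, let $\tilde N$ count the points $y_j$ in the arc with $t_j\leq Kq$. On $\mathcal A_K$, the value of $\phi$ for $Z$ is at most $\tilde N(\tilde N-1)+\lfloor u\rfloor(\lfloor u\rfloor+1)$. If the arc avoids $0$, then $\tilde N$ has the law of $N_{Ku}$. The arc contains $0$ with probability $u/q$, and then the second moment of $\tilde N$ is at most $4\E N_{Ku}^2$. Thus
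\[
\Psi_q(u)\leq\E N_{Ku}(N_{Ku}-1)+4u\,\E N_{Ku}^2+\lfloor u\rfloor(\lfloor u\rfloor+1).
\]
Since $\E N_v(N_v-1)=\Phi(v)$ for $v<1$, this bound is integrable against $u^{-2}du$ on every interval $(0,L)$.

For fixed $u$ we also have $\limsup_q\Psi_q(u)\leq\Phi(u)$. Indeed, arcs that avoid $0$ and have $M=0$ contribute at most $\Phi(u)$. The remaining cases contribute $o(1)$, because $\Prob(M\neq0)\to0$ and $N_{Ku}^2$ is integrable.

Now use \eqref{eq:gh}, with the reverse Fatou lemma for $u<L$ and \eqref{eq:long} for $u>L$, and let $L\to\infty$. For $F_q=\int_0^{1/2}\Phi_Zh''\geq0$ we obtain
\[
\E[1_{\mathcal A_K}F_q]\leq q(c_*+\varepsilon_q)+CV(q)\log q,
\]
where $\varepsilon_q\geq0$ is a bounded sequence, depending on $K$, that tends to $0$.

The sum of these bounds over $q\leq2^J$ is $O(J4^J)$. By Markov's inequality, the event $\mathcal A_K\cap\{\max_{q\leq2^J}F_q\leq8^J\}$ has probability $\Prob(\mathcal A_K)-o(1)$ as $J\to\infty$. Condition $y_1,\ldots,y_{2^J}$ on this event and apply an independent uniform rotation. By \eqref{eq:Vstar} and Kronecker's lemma, $\sum_{l\leq J}l\,2^{-l}V^*(2^{l+1})=o(J)$. In view of \eqref{eq:F}, the required inequalities hold with
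\[
\limsup_{J\to\infty}\frac1J\sum_{l=0}^J\eta_{J,l}\leq c_*\big(\Prob(\mathcal A_K)^{-1}-1\big).
\]
It remains to let $K$ tend to infinity slowly enough with $J$. For the finitely many small $J$ left over, rotate any fixed sequence of distinct points.
\end{proof}

\subsection{The energy of independent blocks}

A \emph{block} $R$ is the image, under the increasing affine map from $[0,1)$ onto an interval $I_R\subseteq[0,1]$, of a random configuration $Z_R\subset\T$ with rotation invariant law and a fixed number $q_R\geq1$ of points. For an interval $I$ put $\delta(I)=|I|/(|I|+\operatorname{dist}(I,\{0,1\}))$. Comparing with the integral of $1/\max(1/n,\min(s,1-s))$, we see that
\begin{equation}\label{eq:delta}
\sum_I\delta(I)=O(\log n)\quad\text{for disjoint intervals of length at least }1/(Cn).
\end{equation}

\begin{lem}\label{lem:blocks}
Let $S$ be a union of independent blocks, whose intervals may overlap, with $n\geq2$ points in total. Let $\varrho=\sum_Rq_R1_{I_R}/|I_R|$ and $P(s)=\int_0^s(\varrho-n)$. Then
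\begin{multline*}
\E X(S)\leq\sum_R\E F(Z_R)+\sum_Rq_R\log\frac{n|I_R|}{q_R}+C\sum_Rq_R^2\,\delta(I_R)\\
+C(1+\|P\|_\infty)\|\varrho-n\|_\infty+C\log n.
\end{multline*}
\end{lem}
\begin{proof}
Each point of a block is uniform in its interval. By independence, the expected energy of $S$ is
\[
\iint G(s,s')\varrho(s)\varrho(s')\,ds\,ds'+\sum_R\Big(\E\sum_{s\neq s'\in R}G(s,s')-\frac{q_R^2}{|I_R|^2}\iint_{I_R^2}G\Big).
\]
From $G(s,s')=\log2+\sum_{j\geq1}\frac2j\cos(\pi js)\cos(\pi js')$, an integration by parts and the Cauchy--Schwarz inequality, the first term is at most $n^2\log2+\pi\|P\|_2\|\varrho-n\|_2$.

For the other terms, let $d=|s-s'|$ and write
\[
G(s,s')=-\log d-\tfrac12\log(\pi\sin\pi s)-\tfrac12\log(\pi\sin\pi s')+r(s,s'),
\]
\[
r(s,s')=\log\frac{\pi d/2}{\sin(\pi d/2)}+\frac12\log\frac{\sin\pi s\,\sin\pi s'}{\sin^2(\pi(s+s')/2)}.
\]
The first summand of $r$ lies in $[0,d^2]$. The second is nonpositive, and its mean on $I^2$ is at least $-C\delta(I)$. To see this, bound the derivative of $\log\sin$ if $\operatorname{dist}(I,\{0,1\})\geq|I|$. In the opposite case the mean is bounded, since $\sin\pi s$ is comparable to $\min(s,1-s)$.

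By the meaning of $h$, and since $-\log|u-u'|$ has mean $3/2$ on $[0,1]^2$, the term of the block $R$ is at most
\[
\E F(Z_R)-q_R\log\frac{2\pi q_R}{|I_R|}+\frac{q_R}{|I_R|}\int_{I_R}\log(\pi\sin\pi s)\,ds+Cq_R^2\,\delta(I_R).
\]
Sum over $R$, use $\int_0^1\log(\pi\sin\pi s)\,ds=\log(\pi/2)$, and subtract \eqref{eq:min}.
\end{proof}

\subsection{An infinite sequence}

\begin{prop}\label{prop:sequence}
Write $p=\lfloor\theta n\rfloor$ and $m=n-p$. There are distinct points $s_1,s_2,\ldots$ in $(\theta,1)$ such that, as $n\to\infty$,
\[
\frac1{p!}\int_{[0,\theta]^p}e^{-X(s_1,\ldots,s_m,u_1,\ldots,u_p)}\,du\geq n^{-p}\,e^{-(1-\theta)c_*n-o(n)}.
\]
For $\theta=0$ this means that $X(s_1,\ldots,s_n)\leq c_*n+o(n)$.
\end{prop}
\begin{proof}
\emph{Construction.} We use the coordinate $y\in[0,1)$ given by $s=\theta+(1-\theta)y$. For $i\geq1$ let $L_i$ be the power of $2$ in $(i/2,i]$, and put
\[
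k_i(y)=i^2+\lfloor L_iy\rfloor,\qquad T_i(y)=2^{k_i(y)+i}.
\]
Then $T_1=4$ and $2^{i^2+i}\leq T_i<2^{i^2+2i}$. The function $T_i$ takes each of its values on a set of measure at most $2/i$. The \emph{cell of generation $i$} at $y$ is the dyadic interval of length $2^{-k_i(y)}$ that contains $y$. The cells of generation $i$ partition $[0,1)$, and $T_i$ and $T_{i+1}$ are constant on each of them.

Let $v_0,v_1,\ldots$ be the binary van der Corput sequence. It visits a dyadic interval of length $2^{-k}$ exactly at the indices of one residue class modulo $2^k$. In particular, its first $t$ terms have discrepancy $D=O(\log t)$. Assign the index $j\geq4$ to the cell of generation $i$ at $v_j$, where $i$ is determined by $T_i(v_j)\leq j<T_{i+1}(v_j)$. A cell of generation $i$ receives at most $2^{6i}$ indices.

Give each cell of generation $i$ an independent copy of the sequence of Lemma \ref{lem:model} with $J=6i$, scaled to the cell. If $j$ is the $q$-th index assigned to a cell, let $s_{j-3}$ be the $q$-th point of its copy. Then $S=\{s_1,\ldots,s_m\}$ is a union of independent blocks.

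If $\theta>0$ and $n$ is large, write $p$ as a sum of integers $q_R$ between $\lfloor\log n\rfloor$ and $2\lfloor\log n\rfloor$. Cut $[0,\theta]$ into intervals of lengths $q_R\theta/p$. On each of them place an independent block for which $Z_R$ is the circular unitary ensemble (CUE), whose density on $\T^q$ is $q^qe^{-X^\circ}/q!$. Let $U$ be the union of these blocks.

Restrict the integral in the statement to configurations with $q_R$ points in each interval. By Jensen's inequality, the left side of the statement is at least
\begin{equation}\label{eq:trial}
(\theta/p)^p\exp\Big(-\E_UX(S\cup U)+\sum_{R\subset U}\E X^\circ(Z_R)\Big).
\end{equation}
Here $(\theta/p)^p\geq n^{-p}$, and by Lemma \ref{lem:cue} we may replace $X^\circ$ by $F$ at a cost $o(n)$. If $\theta=0$, let $U$ be empty. In both cases it suffices to show that almost surely
\begin{equation}\label{eq:goal}
\E_UX(S\cup U)\leq c_*m+\sum_{R\subset U}\E F(Z_R)+o(n).
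\end{equation}

\emph{The mean.} We first prove \eqref{eq:goal} on average over $S$, using Lemma \ref{lem:blocks}. The indices in use are $4\leq j<t$, where $t=m+4$. From now on $i$ is the largest integer with $2^{i^2+i}\leq t$, so that $i\sim\sqrt{\log_2n}$.

Call a cell of generation $i'$ \emph{active} if $T_{i'}\leq t<T_{i'+1}$ on it. The active cells partition $[0,1)$ and have generation $i-1$ or $i$. Let $T(y)=T_{i'}(y)$ on an active cell of generation $i'$. Each power of $2$ is taken by $T$ on a set of measure at most $C/i$, and so
\begin{equation}\label{eq:stagger}
\int_0^1\sqrt{T(y)/t}\,dy\leq C/i.
\end{equation}
In the coordinate $y$, a completed generation $i'$ has mean density exactly $T_{i'+1}-T_{i'}$. An active cell $I$ has received $q$ points, where $|q-(t-T)|I||\leq1$, and $1/|I|\leq2^{1-i}T$. We now bound the terms of Lemma \ref{lem:blocks}, starting from the end.

The densities of the completed generations add up to $T-4$. Hence $\|\varrho-n\|_\infty\leq Cn2^{-i}$. The mean number of points of $S$ in an active cell $I$ is $\#\{0\leq j<t:v_j\in I\}-4|I|$. Hence $\|P\|_\infty\leq C\log n$. The product of these two bounds is $o(n)$.

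Applying \eqref{eq:delta} to each generation and to $U$ gives $\sum q_R^2\delta(I_R)=n^{o(1)}$.

The blocks of $U$ contribute $O(1)$ to $\sum q_R\log(n|I_R|/q_R)$. The others contribute $m\int\sum_{i'}w_{i'}\log(1/w_{i'})\,dy+O(1)$, where $mw_{i'}(y)$ is the mean density of generation $i'$. For the active generation use $w\log(1/w)\leq1-w\leq CT/t$. The completed generations have densities at most $T,T/2,T/4,\ldots$, and for them use $w\log(1/w)\leq\sqrt w$. By \eqref{eq:stagger} the total is at most $Cn/i$.

It remains to show that the blocks of $S$ satisfy $\sum\E F(Z_R)\leq c_*m+o(n)$. The generations up to $i-2$ contain at most $t2^{-i}$ points, and their numbers $\eta_{J,l}$ are $O(i)$, so their error is $o(n)$. For $i'\in\{i-1,i\}$ and any $l$, we claim that the blocks of generation $i'$ with $2^l\leq q_R<2^{l+1}$ contain at most $Ct/i$ points.

For the completed blocks, and for the active ones with $T>t/2$, this follows from \eqref{eq:stagger}. For the other active blocks $q_R$ is comparable to $2^{i'}t/T$. So only a bounded number of values of $T$ occur for a given $l$, and these blocks cover a set of measure at most $C/i$. This proves the claim. By Lemma \ref{lem:model}, the error from generation $i'$ is at most $(Ct/i)\sum_l\eta_{6i',l}=o(n)$.

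\emph{Concentration.} Let $\lambda$ be the mean measure of $U$. Up to a term that does not depend on $S$,
\[
\E_UX(S\cup U)=\sum_{s\neq s'\in S}G(s,s')+2\sum_{s\in S}\int G(s,s')\,d\lambda(s').
\]
Let $H$ be the right side with $G$ replaced by $G_n=\min(G,20\log n)$ for pairs of points in different blocks of $S$. This can only lower the mean. Since $G(s,s')\leq-2\log|s-s'|$, the replacement has no effect unless such a pair is at distance less than $n^{-10}$. That event has probability $O(n^{-7})$.

We claim that resampling one block $R$ changes $H$ by at most $n^{o(1)}$. The internal energy of $R$ lies between $-q_R^2\log2$ and $4F(Z_R)+Cq_R^2\log n$, because $h(d)\geq-\frac12\log d$ for $d\leq1/2$. Its size is thus at most $n^{o(1)}$, by Lemma \ref{lem:model}.

The distribution function of the signed measure $(S\setminus R)+\lambda-n\,ds$ is always bounded by $\|P\|_\infty+(i+1)2^{6i}=n^{o(1)}$. Moreover, $G_n(s,\cdot)$ has size and total variation $O(\log n)$. Since $\int_0^1G(s,s')\,ds'=\log2$, it follows that
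\[
\Big|\sum_{s'\in S\setminus R}G_n(s,s')+\int G(s,s')\,d\lambda(s')-n\log2\Big|\leq n^{o(1)}
\]
uniformly in $s$. As $q_R\leq n^{o(1)}$ is fixed, the claim follows.

There are at most $n$ blocks. By the bounded differences inequality \cite{Mc},
\[
\Prob(H>\E H+n^{2/3})\leq\exp(-n^{1/3-o(1)}).
\]
The Borel--Cantelli lemma now gives \eqref{eq:goal} almost surely. In particular the points are distinct, and almost surely they lie in $(\theta,1)$.
\end{proof}

\subsection{From the sequence to a measure}

Fix the points of Proposition \ref{prop:sequence}. In the variable $s$, define
\[
\sigma=1_{[0,\theta]}\,ds+\sum_{k\geq1}a_k\delta_{s_k},\qquad a_k=e^{-k^{1/5}}.
\]
Then $\theta(\sigma)=\theta$. Keeping only the configurations whose atoms are $s_1,\ldots,s_m$, we get
\begin{equation}\label{eq:Z}
\mathcal Z:=\frac1{n!}\int e^{-X}d\sigma^{\otimes n}\geq a_1\cdots a_m\,n^{-p}\,e^{-(1-\theta)c_*n-o(n)}.
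\end{equation}
The elementary symmetric functions $\mathsf e_j$ of the masses satisfy, for all $j$,
\begin{equation}\label{eq:sym}
\mathsf e_j\leq a_m^j\prod_{k\geq1}\Big(1+\frac{a_k}{a_m}\Big)\leq a_m^{j-m}\,a_1\cdots a_m\,\exp\sum_{k\geq1}e^{-|k^{1/5}-m^{1/5}|},
\end{equation}
and the last sum is $O(m^{4/5})=o(n)$.

Let $S_n$ be the DPP of $\sigma$, and write $X=X(S_n)$ and $Q=S_n[0,\theta]$. Let $Y$ be any bounded function of the points in $[0,\theta]$, and put
\[
\Xi=\sum_{q\geq0}\frac{(en)^q}{q!}\int_{[0,\theta]^q}e^{-Y}.
\]
The DPP never uses an atom twice. Hence, by Jensen's inequality,
\[
\E\big[X-Y-n^{1/5}|Q-p|\big]\leq\log\Big(\frac1{\mathcal Z}\sum_{q=0}^ne^{-n^{1/5}|q-p|}\,\mathsf e_{n-q}\,(en)^{-q}\,\Xi\Big).
\]
For large $n$ we have $|\log(ena_m)|\leq n^{1/5}$. By \eqref{eq:sym}, each term of the sum is then at most $a_1\cdots a_m(en)^{-p}\,\Xi\,e^{o(n)}$. Also, $n^{1/5}|Q-p|\leq Cn^{-1/20}(X+n)$ by Lemma \ref{lem:local}. Together with \eqref{eq:Z}, this gives
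\begin{equation}\label{eq:master}
(1-o(1))\,\E X\leq(1-\theta)c_*n+\E Y+\log\Xi-\theta n+o(n),
\end{equation}
with error terms that do not depend on $Y$.

The choice $Y=0$ gives $\log\Xi=e\theta n$. This settles the case $\theta=0$, and shows for $\theta>0$ that $c_n(\sigma)$ is bounded. Thus $\rho_n/n\to1$ in measure on $[0,\theta]$, by Lemma \ref{lem:sine}.

Now fix $L\geq2$. For an interval $J$ of length $L/n$, map $J$ affinely onto $\T$, and let $Y_J=\min(X^\circ,eL)$, evaluated at the images of the points in $J$. Take a grid of mesh $L/n$, and let $Y$ be the sum of the $Y_J$ over its intervals contained in $[0,\theta]$. Since $\int_{\T^q}e^{-X^\circ}=q!/q^q$ and $q!\leq e(q+1)(q/e)^q$, each of these intervals contributes to $\Xi$ a factor of at most
\[
\sum_{q\geq0}\frac{(eL)^q}{q!}\Big(\frac{q!}{q^q}+e^{-eL}\Big)\leq e(L+1)e^L+1.
\]
The rest of $[0,\theta]$ contributes at most $e^{2eL}$. So $\log\Xi-\theta n\leq Cn(\log L)/L+2eL$.

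Average \eqref{eq:master} over the translates of the grid. The average of $\E Y$ is
\[
\frac nL\int_0^{\theta-L/n}\E Y_{(s,s+L/n]}\,ds.
\]
After rescaling, $Y_J$ is a fixed bounded function of the configuration, and it is continuous at almost every realization of the sine process. So the integrand converges in measure to its value for the sine process. By Lemma \ref{lem:sineconst}, that value is at most $(1-\gamma)L+C\log^2L$. Therefore
\[
\limsup_{n\to\infty}c_n(\sigma)\leq(1-\theta)c_*+\theta(1-\gamma)+\frac{C\log^2L}L.
\]
Letting $L\to\infty$ completes the proof of Theorem \ref{th:main}.\qed

\section{Proof of Theorem \ref{th:constant}}

We have already seen that \eqref{eq:cstar} has a minimizer. The minimum in \eqref{eq:finite} is
\[
M_N=\min_{z_1,\ldots,z_N\in\T}\sum_{n\leq N}\frac{X^\circ(z_1,\ldots,z_n)}{n^2}.
\]
By \eqref{eq:circlocal} and Lemma \ref{lem:blowup}, $\liminf M_N/\log N\geq c_*$. By \eqref{eq:gh}--\eqref{eq:F} we have $X^\circ\leq F+C\log2q$. So Lemma \ref{lem:model}, with $2^{J-1}<N\leq2^J$, gives $M_N\leq(c_*+o(1))\log N$. This proves \eqref{eq:finite}.

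\subsection{The upper bound for $c_*$}

Let $\varpi$ be a permutation of $\{0,\ldots,b-1\}$ that fixes $0$. For $m=\sum_jd_jb^j$ written in base $b$, let $z_m=\sum_j\varpi(d_j)b^{-j-1}$. Put
\[
\alpha_d=-2\sum_{d'<d}g\Big(\frac{\varpi(d)-\varpi(d')}b\Big),\qquad0\leq d<b,
\]
and extend $\alpha$ with period $b$. Then $\alpha_0=0$, and the mean of $\alpha$ is $\log b$.

Group the integers $m'<m$ by the highest place $j$ at which their digits differ from those of $m$, and by their digit at that place. Each group gives a coset of $b^{-j}\mathbb Z$ in $\T$. Since $\sum_{r<k}g(z+r/k)=g(kz)$,
\[
A(m):=-2\sum_{m'<m}g(z_m-z_{m'})=\sum_{j\geq0}\alpha_{\lfloor m/b^j\rfloor}.
\]
So $X_n=X^\circ(z_0,\ldots,z_{n-1})$ satisfies $X_{m+1}-X_m=\log m+1-A(m)+O(1/m)$. For $N=b^J$, summation by parts gives
\[
M_N\leq\sum_{m=1}^{N-1}\frac{X_{m+1}-X_m}m=\frac12\log^2N+\log N-\sum_{r=1}^J\int_1^{b^r}\alpha_{\lfloor y\rfloor}\frac{dy}y+O(1).
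\]
The $r$-th integral equals $r\log^2b+\kappa+O(b^{-r})$, where by Gauss's product for $\Gamma$,
\[
\kappa=\int_1^\infty(\alpha_{\lfloor y\rfloor}-\log b)\frac{dy}y=\sum_{d=1}^b(\alpha_d-\log b)\log\frac{\Gamma(d/b)}{\Gamma((d+1)/b)}.
\]
Hence
\[
c_*\leq1-\frac12\log b-\frac\kappa{\log b}.
\]
The case $b=2$ is the greedy sequence. It gives $1-\log(\pi/\sqrt2)=0.2018\ldots$, in agreement with Delange's formula for digit sums \cite{De}.

We do better with $b=9$ and $\varpi=(0,4,7,2,5,1,6,3,8)$. Here $\alpha_d+\alpha_{8-d}=2\log9$, and
\[
\alpha_1=1.3556\ldots,\qquad\alpha_2=1.6010\ldots,\qquad\alpha_3=2.3605\ldots
\]
The reflection formula for $\Gamma$ gives
\[
\kappa=\log9\cdot\log\frac{\pi/9}{\sin(\pi/9)}+\sum_{d=1}^3(\alpha_d-\log9)\log\frac{\sin((d+1)\pi/9)}{\sin(d\pi/9)}=-0.6429\ldots
\]
Therefore $c_*\leq0.1939\ldots<0.195$.

\subsection{The lower bound for $c_*$}

For $r>0$ let $\lambda=\log(1+1/r)$ and
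\[
\chi(r)=\int_r^{r+1}\log w\,dw+\log\lambda.
\]
Then $\chi(\infty)=0$ and $-\chi'(r)=(2\cosh\lambda-2)/\lambda-\lambda=\lambda^3/12+\lambda^5/360+\cdots$. So $\chi$ is convex. Since $\lambda\geq1/(r+1/2)$, we also have $\chi(r)\geq1/(24(r+1/2)^2)$.

Take distinct points $z_1,\ldots,z_N$ in $\T$, and fix $K$. At time $t\geq2K+1$ consider the first $n=\lfloor t\rfloor$ of them. A \emph{$k$--arc} goes from one of these points to its $k$-th successor in the cyclic order. There are $n$ such arcs, and their lengths $\ell$ add up to $k$. We have
\[
X^\circ(z_1,\ldots,z_n)=\sum_{k=1}^{n-1}\ \sum_{k\text{--arcs}}\big(g(\ell)-g(k/n)\big).
\]
The inner sums are nonnegative, and those for $k$ and $n-k$ are equal. Since $g(\ell)+\log\ell$ is convex, the $k$-th inner sum is at least $\sum\log(k/(n\ell))\geq\sum\log(k/(t\ell))$.

Fix $k\leq K$ and integrate this bound against $t^{-2}dt$ over $[2K+1,N]$. A given arc is a $k$--arc during a time interval $[t_0,t_1)$. With $\mu=1/t_0-1/t_1$, its contribution is
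\begin{equation}\label{eq:arc}
\int_{t_0}^{t_1}\log\frac k{t\ell}\,\frac{dt}{t^2}=\mu\,\chi\Big(\frac1{\mu t_1}\Big)+\mu\log\frac{k\mu}{\ell\log(t_1/t_0)}.
\end{equation}
Summing over all the arcs that are ever $k$--arcs,
\[
\sum\mu=\log N+O(1),\qquad\sum\ell\log\frac{t_1}{t_0}=k\log N+O(1),\qquad\sum\frac1{t_1}=k\log N+O(1).
\]
The last equality holds because each new point destroys exactly $k$ of the $k$--arcs, and at most $N$ of them survive to the end. By Jensen's inequality with weights $\mu$, applied to both terms, the sum of \eqref{eq:arc} is at least $(\chi(k)+o(1))\log N$. Using \eqref{eq:finite} and letting $K\to\infty$,
\[
c_*\geq2\sum_{k\geq1}\chi(k)\geq2(2\log2-1+\log\log2)+\frac1{12}\Big(\frac{\pi^2}2-\frac{40}9\Big)=0.0804\ldots
\]
This completes the proof of Theorem \ref{th:constant}.\qed

\section{Proof of Corollary \ref{cor:answers}}

Since $c_*<1-\gamma$, the right side of \eqref{eq:main} is at least $c_*$, with equality only if $\theta(\sigma)=0$, that is, if $\sigma$ is singular. The measure of Theorem \ref{th:main} with $\theta=0$ is discrete. This proves the first item. The second is the case $\theta(\sigma)=1$ of Theorem \ref{th:main}, together with \cite[Th. 2]{BDFS}. In the third, the lower bound follows from Lemmas \ref{lem:local} and \ref{lem:blowup} with $B=[0,1]$. It is attained by the sequence of Proposition \ref{prop:sequence} with $\theta=0$.\qed

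\appendix
\section{Auxiliary results}

The first lemma restates the computation of \cite{BS} in the two forms that we need.

\begin{lem}\label{lem:sineconst}
Let $N_u$ count the points in $(0,u]$ of the sine process of intensity $1$. Let $Z_L\subset\T$ consist of its points in $(0,L]$, divided by $L\geq2$. Then
\[
\int_0^\infty\E\phi(N_u,u)\frac{du}{u^2}=1-\gamma,\qquad\E X^\circ(Z_L)\leq(1-\gamma)L+C\log^2L.
\]
\end{lem}
\begin{proof}
We use $\int_\R\sinc^2v\,dv=1$ and $\int_\R\sinc^2v\,\log|v|\,dv=1-\gamma-\log2\pi$, see \cite[4.423]{GR}. From $\Var N_u=\int_\R\min(u,|v|)\sinc^2v\,dv$ we get, as $\delta\to0$,
\[
\int_\delta^\infty\Var N_u\,\frac{du}{u^2}=2-\gamma-\log(2\pi\delta)+o(1).
\]
By Stirling's formula, $\int_\delta^\infty\{u\}(1-\{u\})u^{-2}du=1-\log(2\pi\delta)+o(1)$. Subtracting gives the first claim.

Since $g$ has mean zero, the pair sum in $X^\circ(Z_L)$ has expectation
\[
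\int_{-L}^L(L-|v|)\sinc^2v\,\log\Big|2\sin\frac{\pi v}L\Big|\,dv=L\int_\R\sinc^2v\,\log\frac{2\pi|v|}L\,dv+O(\log^2L).
\]
This is $L(1-\gamma-\log L)+O(\log^2L)$. Finally, $\E(N_L\log N_L)\leq L\log L+\Var N_L/L\leq L\log L+1$.
\end{proof}

\begin{lem}\label{lem:cue}
We have $\sum_{j=1}^{q-1}g(j/q)=-\log q$ and
\[
q\sum_{j=1}^{q-1}h(j/q)=\frac32q^2-q\log(2\pi q)+O(\log2q).
\]
If $Z$ is the CUE with $q$ points, then $\E F(Z)-\E X^\circ(Z)=O(\log^22q)$.
\end{lem}
\begin{proof}
The first identity is classical. The left side of the second equals $2\sum_{j\leq q}(j-q)\log(j/q)$. Now use Stirling's formula and
\[
\sum_{j\leq q}j\log j=\frac{q(q+1)}2\log q-\frac{q^2}4+O(\log2q).
\]
For the CUE and $\ell\leq1/2$,
\[
\E\Phi_Z(\ell)\leq\Var Z(0,\ell]=\int_{-1/2}^{1/2}\min(\ell,|v|)\frac{\sin^2\pi qv}{\sin^2\pi v}\,dv\leq C\log(1+q\ell).
\]
The last claim follows from \eqref{eq:Xcirc} and \eqref{eq:F}, because $0\leq h''-g''\leq4/\ell$.
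\end{proof}

\end{document}
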